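# Lower Bounds for Policy Iteration in Large-Population LQG Games with Nonscalar Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many policy evaluations are needed to compute the mean field gain of a continuous-time linear quadratic Gaussian (LQG) game. When the coupling matrices are multiples of the identity, the policy iteration of Xu, Chen, Wang and Shen converges quadratically. We show that two broad classes of methods cannot keep this rate, uniformly in the state dimension $n$, once the coupling $G$ in the dynamics is nonscalar. The first class consists of adaptive randomized methods that receive the whole value matrix of each gain they try, but try only admissible gains. On single-input games of bounded conditioning and unrestricted dimension, they need $\Omega(\log(1/\epsilon))$ evaluations for relative error $\epsilon$, however close they start. If the conditioning may grow, deterministic methods of this class need $\Omega(n)$ evaluations to gain a constant factor. The second class consists of deterministic or linear span methods that may try any gain but see only the improved gain. Under bounded conditioning, symmetric cost coupling and $\|G-\alpha I\|\le\gamma$ with $\gamma$ small, their best worst-case local error after $k$ steps is $\Theta(\gamma)^k$, which plain policy iteration attains. Neither bound applies to methods that work directly on trajectories, such as identification.

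**Index Terms.** Mean field game, nonsymmetric Riccati equation, policy iteration, query complexity.

## I. Introduction

In a large-population LQG game, an approximate Nash equilibrium is determined by two algebraic Riccati equations (AREs) [2], [3]. One is the standard ARE of an isolated agent. The other gives the gain acting on the mean field, and the interaction generally makes it nonsymmetric.

The standard ARE can be solved by Kleinman's policy iteration [4], whose steps can be carried out from data [5]. This approach was brought to mean field games in [6]. Xu, Chen, Wang and Shen [1] added a coupling $G$ in the dynamics to the coupling $\Gamma$ in the cost. For $G=\alpha I$ and $\Gamma=\beta I$, they solve the second ARE by a quadratically convergent policy iteration. For other couplings they identify the model instead. The network extension of Zhu and Gao [7] also relies on a symmetric ARE, and leaves coupled dynamics for future work. Convergence rates for particular policy iterations are known for mean field PDE systems [8], [9] and for finite-player LQ games [10]. These results do not say what a better update rule could achieve. Lower bounds are known for linear equations accessed through matrix-vector products [11]–[13], but a policy evaluation solves an entire Sylvester equation exactly. To our knowledge, no lower bound on the number of such evaluations was known.

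This paper shows that the restriction on $G$ in [1, Sec. IV] cannot simply be removed. In all our examples $\Gamma$ remains a multiple of the identity. The contributions are as follows:

1) We identify a *dual gain* at which a single evaluation returns the exact solution. Under scalar coupling it equals the equilibrium gain, which explains the quadratic rate. Both lower bounds keep the dual gain out of reach.

2) For methods that evaluate only admissible gains, the worst-case error over all dimensions decreases at best linearly, with a factor that tends to one as the conditioning grows (Theorem 3.1). The method may be randomized, may use the whole value matrix, and may know everything except one block of $G$.

3) For deterministic or linear span methods that see only improved gains, plain policy iteration has the optimal dimension-free local rate under weak nonscalar coupling, up to a constant factor per step (Theorem 4.1). This covers damping, averaging, momentum, Anderson acceleration and unpreconditioned Jacobian-free Newton–Krylov methods.

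Several tools are borrowed. Hiding a chain of coordinates by an adversarial rotation goes back to Nemirovski and Yudin [11]. Conditioning a random rotation on adaptive queries is used in [12], [13]. Lemma 3.1 is an elementary finite analogue of the classical error formula for approximation with prescribed poles [14]. The new ingredients are the games, which restrict the poles that a policy evaluation can produce.

Sec. II states the problem. Sec. III and Sec. IV give the two lower bounds, Sec. V evaluates them, and Sec. VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, the spectral norm, or the induced norm of a map on matrices. $\mu(X)$ is the largest real part of an eigenvalue of $X$. The unit columns of $\mathbb R^2$ are $e_1,e_2$. A row vector of length $d$ is identified with a power series in $\zeta$ modulo $\zeta^d$. The shift matrix $S_d$ acts on rows as multiplication by $\zeta$.

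## II. Problem Formulation

Agent $i$ of a population of size $N$, with average state $x_{(N)}$, has dynamics and cost
$$
dx_i=(Ax_i+Gx_{(N)}+Bu_i)\,dt+D\,dW_i,\qquad
J_i=\mathbb E\int_0^\infty e^{-\rho t}\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)dt,
$$
where $x_i\in\mathbb R^n$, $Q\ge0$, $R>0$, and the $W_i$ are independent Brownian motions. Put
$$A_1=A-\tfrac\rho2I,\qquad A_2=A_1+G,\qquad M=Q-Q\Gamma .$$
We specify games through $A_1$ and $A_2$, so $\rho>0$ and $D$ are arbitrary. The mean field ARE is
$$PA_2+A_1^TP-PBR^{-1}B^TP+M=0. \tag{1}$$
The standing conditions of [1] are:

- **(A1)** $(A_1,B)$ is stabilizable and $(A_1,Q^{1/2})$ is observable.
- **(A2)** $\mathcal H=\begin{bmatrix}A_2&-BR^{-1}B^T\\-M&-A_1^T\end{bmatrix}$ has $n$ eigenvalues in each open half plane, and its stable subspace is the graph of a matrix $P^*$.

Then $P^*$ solves (1). The target is $K^*=R^{-1}B^TP^*$, denoted $K_2^*$ in [1]. For a gain $K$, let
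$$\mathcal L_K(X)=X(A_2-BK)+(A_1-BK)^TX.$$
The evaluation and improvement steps of [1, Lemma 4.1], without requiring symmetry, are
$$\mathcal L_K(P(K))+K^TRK+M=0,\qquad T(K)=R^{-1}B^TP(K). \tag{2}$$
*Plain policy iteration* is $K^{j+1}=T(K^j)$.

**Definition 2.1.** A gain $K$ is *regular* if $\mathcal L_K$ is invertible. It is *admissible* if $\mu(A_1-BK)+\mu(A_2-BK)<0$. It is *doubly stabilizing* if both terms are negative.

Each property implies the preceding one. Admissibility means that the integral in
$$-\mathcal L_K^{-1}(Y)=\int_0^\infty e^{(A_1-BK)^Tt}\,Y\,e^{(A_2-BK)t}\,dt \tag{3}$$
converges for every $Y$. In that case $P(K)$ is a value accumulated along trajectories of the policy $u_i=-Kx_i$.

**Definition 2.2.** A *method with budget $k$* queries $k$ gains in turn and outputs $\hat K$. Each choice is a measurable function of the earlier answers and a random seed.

- A *value method* queries admissible gains and receives $P(K)$ exactly.
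- A *gain method* queries arbitrary gains and receives $T(K)$ exactly, or an error message if $K$ is not regular.
- A *span method* is a gain method whose queries and output lie in the span of the initial gain $K^0$ and the earlier answers.

The *condition number* of a game is the largest of the norms of $A_1$, $A_2$, $B$, $R$, $R^{-1}$, $M$, $P^*$ and $\mathcal L_{K^*}^{-1}$. Its *dual gain* is $L^*=R^{-1}B^T(P^*)^T$.

**Lemma 2.1.**

1) Let $P$ solve (1), and put $K=R^{-1}B^TP$ and $L=R^{-1}B^TP^T$. Then (A2) holds with $P^*=P$ if and only if $A_2-BK$ and $A_1-BL$ are Hurwitz.

2) Under (A2), every regular $K$ satisfies
$$\mathcal L_K(P(K)-P^*)=-(K-L^*)^TR(K-K^*). \tag{4}$$
In particular, $P(L^*)=P^*$ if $L^*$ is regular.

*Proof.* Property 1) follows from
$$\begin{bmatrix}I&0\\-P&I\end{bmatrix}\mathcal H\begin{bmatrix}I&0\\P&I\end{bmatrix}=\begin{bmatrix}A_2-BK&-BR^{-1}B^T\\0&-(A_1-BL)^T\end{bmatrix}.$$
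Equation (1), together with $P^*B=(L^*)^TR$ and $B^TP^*=RK^*$, gives
$$\mathcal L_K(P^*)+K^TRK+M=(K-L^*)^TR(K-K^*).$$
Subtracting this from (2) proves (4). ∎

The next estimate is the benchmark for both lower bounds.

**Proposition 2.1.** Suppose (A2) holds, $M=M^T$, $G=\alpha I+E$, and the condition number is at most $\Lambda$. If $\eta=\|K-K^*\|\le1/(4\Lambda^2)$, then $K$ is regular and
$$\|T(K)-K^*\|\le4\Lambda^8(\eta+\|E\|)\,\eta. \tag{5}$$
If $E=0$, then $K$ is also admissible.

*Proof.* Subtracting from (1) its transpose gives
$$\mathcal L_{K^*}\big(P^*-(P^*)^T\big)=E^T(P^*)^T-(P^*)^TE.$$
Hence $\|K^*-L^*\|\le2\Lambda^4\|E\|$. Since $\|\mathcal L_K-\mathcal L_{K^*}\|\le2\Lambda\eta\le1/(2\Lambda)$, we have $\|\mathcal L_K^{-1}\|\le2\Lambda$. Now (4) and $\Lambda\ge1$ give (5).

If $E=0$, then $L^*=K^*$, so $K^*$ is doubly stabilizing by Lemma 2.1. The sum in Definition 2.1 equals $2\mu(A_1-BK)+\alpha$, which is an eigenvalue of $\mathcal L_K$. It cannot vanish on the ball $\eta\le1/(4\Lambda^2)$, so it stays negative there. ∎

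Thus, if $G=\alpha I$, $M=M^T$ and $\|K^0-K^*\|\le1/(8\Lambda^8)$, plain policy iteration is both a value method and a span method. In every dimension it satisfies
$$\|K^k-K^*\|\le2^{\,1-2^k}\|K^0-K^*\|. \tag{6}$$

**Problem 1.** Determine whether a method of Definition 2.2 can achieve a bound like (6) for nonscalar $G$.

## III. Lower Bound for Admissible Policy Evaluation

We proceed in three steps: bound the error of rational approximation with prescribed poles, construct games in which admissibility excludes the pole of the solution, and determine what one evaluation reveals.

### A. Approximation with prescribed poles

**Lemma 3.1.** Let $d=2\ell+2$ and $w,w_1,\dots,w_\ell\in\mathbb C$ with $|w|\le1$. Put $\tau_w=1/(1-w\zeta)$ and $\Pi=\prod_j(1-w_j\zeta)$. For every complex polynomial $p$ of degree at most $\ell$, modulo $\zeta^d$,
$$\Big\|\tau_w-\frac p\Pi\Big\|\ge\frac{|w|}{\sqrt2}\prod_{j=1}^{\ell}\frac{|w-w_j|}{1+|w_j|}\;\|\tau_w\|.$$

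*Proof.* For $0\le i\le\ell$, the coefficient of $\zeta^{\ell+1+i}$ in $\Pi\tau_w-p$ is $w^{i+1}\prod_j(w-w_j)$. Also $\sum_{i=0}^{\ell}|w|^{2i}\ge\frac12\|\tau_w\|^2$. Multiplication by $\Pi$ has norm at most $\prod_j(1+|w_j|)$, which gives the claim. ∎

### B. Construction of the games

Let
$$A_c=\begin{bmatrix}10&-36\\1&-2\end{bmatrix},\qquad F_c=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad P_c=\begin{bmatrix}8&16\\-32&-32\end{bmatrix}.$$
Substitution shows that
$$P_cF_c+A_c^TP_c-P_ce_1e_1^TP_c=0. \tag{7}$$
For a real row $J=[j_1,j_2]$, the characteristic polynomials of $A_c-e_1J$ and $F_c-e_1J$ are, respectively,
$$\chi_1(s)=(s-4)^2+j_1(s+2)+j_2,\qquad \chi_2(s)=s^2+j_1s+j_2. \tag{8}$$

**Lemma 3.2.** If $\mu(A_c-e_1J)+\mu(F_c-e_1J)<0$, then $\chi_1$ has no zero in $|s|\le1$.

*Proof.* Suppose it has one. Then $\mu(A_c-e_1J)\ge-1$, so $\mu(F_c-e_1J)<1$. Hence $\chi_2(s+1)$ is Hurwitz, and its coefficients $a_1=2+j_1$ and $a_0=1+j_1+j_2$ are positive. In these variables,
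$$\chi_1(s)=s^2-10s+13+a_1(s+1)+a_0.$$
Its real part is at least $2$ on $|s|\le1$, a contradiction. ∎

Fix $h\ge8$ and $\theta\in(0,1]$, and put $r=h^2$ and $w=1-2/h$. Let $c$ be a unit row and $S$ a real nilpotent matrix with $\|S\|\le1$. Put $Z=I-h(I-wS)$. Consider the game with $Q=\Gamma=I$, $R=1$ and
$$A_1=\begin{bmatrix}rA_c-I&0\\0&-(r+1)I\end{bmatrix},\quad A_2=\begin{bmatrix}rF_c+I&\theta e_2c\\0&Z\end{bmatrix},\quad B=\begin{bmatrix}e_1\\0\end{bmatrix}. \tag{9}$$
Here $M=0$, and $S$ enters only through $G=A_2-A_1$. We split gains as $K=[K_y,K_z]$ and take $K^0=[8r,16r,0]$.

**Lemma 3.3.** The game (9) satisfies (A1) and (A2), with
$$K^*=\big[8r,\;16r,\;16h\theta\,c(I-wS)^{-1}\big],\qquad L^*=[8r,-32r,0]. \tag{10}$$
Both $K^0$ and $K^*$ are doubly stabilizing, and $0<\|K^0-K^*\|\le8h^2\theta$. The condition number is at most a constant $\Lambda_h$ that depends only on $h$.

*Proof.* Let $\Phi=[I,\;\theta e_2c(I-Z)^{-1}]$. Since $F_ce_2=0$, we have $\Phi A_2=(rF_c+I)\Phi$ and $\Phi B=e_1$. By (7), the matrix $P=\begin{bmatrix}rP_c\Phi\\0\end{bmatrix}$ solves (1). Its two gains are those in (10).

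All closed-loop matrices are block upper triangular, so (8) gives their eigenvalues:

| Matrix | Eigenvalues |
|---|---|
| $A_2-BK^*$, $A_2-BK^0$ | $1-4r,\ \ 1-h$ |
| $A_1-BK^*$, $A_1-BK^0$ | $-1\pm\mathrm i\sqrt{48}\,r,\ \ -r-1$ |
| $A_1-BL^*$ | $-1,\ \ -r-1$ |

This proves (A1) and the stability claims, and Lemma 2.1 gives (A2). The distance bound follows from $\|(I-wS)^{-1}\|\le h/2$.

Finally, $\|e^{Zt}\|\le e^{-t}$. At $K^*$, the $2\times2$ diagonal blocks depend only on $h$, and the off-diagonal blocks are bounded in terms of $h$. Both exponentials in (3) therefore decay with constants that depend only on $h$. This bounds $\mathcal L_{K^*}^{-1}$. The remaining norms are bounded by their formulas. ∎

### C. Information in one evaluation

The spectrum of $Z$ does not depend on $S$, so neither does the set of admissible gains.

**Lemma 3.4.** For every admissible $K$ in (9), there is a real polynomial $\pi(\zeta)=\prod_{j=1}^3(1-w_j\zeta)$, independent of $S$, with $|w_j|\le1/h$, such that $P(K)$ depends on $S$ only through the six rows
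$$cS^i\pi(S)^{-1},\qquad K_zS^i\pi(S)^{-1},\qquad i=0,1,2. \tag{11}$$

*Proof.* Put $J=K_y/r$. The upper left blocks of $A_1-BK$ and $A_2-BK$ are $r(A_c-e_1J)-I$ and $r(F_c-e_1J)+I$. Admissibility thus implies the hypothesis of Lemma 3.2. Let $\lambda_1,\lambda_2$ be the eigenvalues of the first of these blocks, and let $\lambda_3=-r-1$. Then $|\lambda_j+1|\ge r$ for all $j$. The real cubic $\chi(s)=\prod_j(s-\lambda_j)=\sum_ib_is^i$ annihilates the block triangular matrix $C=(A_1-BK)^T$.

Split $P(K)=[P_y,P_z]$ by columns. Equation (2) becomes
$$CP_y+P_y(rF_c+I-e_1K_y)=-K^TK_y,$$
$$CP_z+P_zZ=Y,\qquad Y=-\theta P_ye_2\,c+(P_ye_1-K^T)K_z.$$
Thus $P_y$ and $Y$ do not depend on $S$. Combining the telescoping identities
$$C^mP_z-P_z(-Z)^m=\sum_{i+j=m-1}C^iY(-Z)^j$$
with $\chi(C)=0$ yields
$$P_z\,\chi(-Z)=-\sum_{i+j\le2}b_{i+j+1}C^iY(-Z)^j. \tag{12}$$
Moreover, $\chi(-Z)=\chi(h-1)\,\pi(S)$, where $\chi(h-1)\ne0$ and
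$$w_j=\frac{h-2}{h-(\lambda_j+1)},\qquad|w_j|\le\frac{h-2}{h^2-h}\le\frac1h .$$
Multiplying (12) on the right by $\pi(S)^{-1}$ expresses $P_z$ through (11). ∎

### D. Overall lower bound

**Theorem 3.1.** Let $h\ge8$, $\delta>0$ and $k\ge1$. There is a family of single-input games of dimension $n=2+32k(3k+1)^2$, with a common gain $K^0$, that has the following properties:

1) The games differ only in $G$. They have $Q=\Gamma=I$ and $R=1$, satisfy (A1) and (A2), and have condition number at most $\Lambda_h$. The gains $K^0$ and $K^*$ are doubly stabilizing, and $0<\|K^0-K^*\|\le\delta$.

2) For every value method with budget $k$, even one designed for this family, there is a game in the family on which
$$\|\hat K-K^*\|\ge\tfrac13e^{-24k/h}\,\|K^0-K^*\| \tag{13}$$
with probability at least $3/8$.

For deterministic value methods, the same holds with $n=7k+4$ and with probability one.

*Proof.* Put $d=6k+2$, $\nu=8kd$ and $\theta=\min\{1,\delta/(8h^2)\}$. On the row space $\mathbb R^d\otimes\mathbb R^\nu$, let $S_0=S_d\otimes I$ and $c=1\otimes f$, where $f$ is a unit row. The family consists of the games (9) with $S=U^TS_0U$, where $U$ is orthogonal and $cU=c$. Lemma 3.3 gives property 1), and
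$$K_z^*=16h\theta\,(\tau_w\otimes f)U,\qquad\|K^0-K^*\|=16h\theta\|\tau_w\|. \tag{14}$$
By averaging, it suffices to fix the seed of the method and prove (13) with probability at least $3/8$ for uniformly distributed $U$.

First, we generate $U$ while the method runs. We maintain a subspace $V$ on which $U$ has been drawn. Given the past, $U$ is uniform among the orthogonal extensions of $U|_V$. Initially $V=\operatorname{span}\{c\}$. Let the $i$-th query be $K$, with polynomial $\pi_i$ from Lemma 3.4. We treat it in two stages.

(a) Draw $x=K_zU^T$ and add it to $V$. The projection of $x$ on the old $V$ is already determined, as is the length of its remaining part. If that part is nonzero, its direction is uniform in $V^\perp$. We generate this direction by projecting a fresh standard Gaussian row $\xi_i$ on $V^\perp$ and normalizing. We draw $\xi_i$ even when it is not needed.

(b) Add to $V$ the rows $cS_0^j\pi_i(S_0)^{-1}$ and $xS_0^j\pi_i(S_0)^{-1}$ for $j=0,1,2$, and draw their images under $U$ from the conditional law. These images are the rows (11), so they determine the answer $P(K)$.

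After $k$ queries the output $\hat K$ is determined, and we draw the rest of $U$. Every draw has the correct conditional law, so $U$ is uniform.

Next, we locate $V$. Write $\xi_i=\sum_{j<d}\zeta^j\otimes\xi_{ij}$, and let $\mathcal W\subset\mathbb R^\nu$ be the span of all $kd$ rows $\xi_{ij}$. Let $\mathcal R_i$ be the set of series $p/(\pi_1\cdots\pi_i)$ with $p$ real and $\deg p\le3i$. After $i$ queries,
$$V\subset\mathcal R_i\otimes f+\mathbb R^d\otimes\mathcal W. \tag{15}$$
Indeed, stage (a) stays within $V+\operatorname{span}\{\xi_i\}$. For stage (b), the space $\mathbb R^d\otimes\mathcal W$ is invariant under $S_0$, and $\mathcal R_i$ contains $\mathcal R_{i-1}$ and $\zeta^j\mathcal R_{i-1}/\pi_i$ for $j\le2$.

Apply Lemma 3.1 with $\ell=3k$. We have $w\ge3/4$, and each factor of the product is at least
$$\frac{1-3/h}{1+1/h}\ge1-\frac4h\ge e^{-8/h}.$$
Hence, whatever gains were queried,
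$$\operatorname{dist}(\tau_w,\mathcal R_k)\ge\frac{3}{4\sqrt2}\,e^{-24k/h}\|\tau_w\|. \tag{16}$$

The rows $\xi_{ij}$ are independent standard Gaussians, so $\mathcal W$ is a uniform subspace of dimension $kd$. The squared projection of $f$ on $\mathcal W$ has mean $kd/\nu=1/8$. By Markov's inequality, the component $f^\perp$ of $f$ orthogonal to $\mathcal W$ satisfies $\|f^\perp\|^2\ge1/2$ with probability at least $3/4$. On this event, projecting (15) on $\mathbb R^d\otimes\mathcal W^\perp$ gives
$$\operatorname{dist}(\tau_w\otimes f,V)\ge\|f^\perp\|\operatorname{dist}(\tau_w,\mathcal R_k)\ge\tfrac38e^{-24k/h}\|\tau_w\|.$$

Now condition on everything before the last draw. Changing the sign of $U$ on $V^\perp$ preserves its conditional law and leaves $\hat K$ unchanged. By (14), it moves $K^*$ by $32h\theta\operatorname{dist}(\tau_w\otimes f,V)$. At least one of the two signs therefore gives (13). The total probability is at least $\frac34\cdot\frac12=\frac38$.

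Finally, let the method be deterministic. Use the row space $\mathbb R^d\oplus\mathbb R^k$, with $S_0=S_d\oplus0$ and $c=1\oplus0$. In stage (a), if $K_z\notin VU$, let $U$ map the $i$-th unit row of $\mathbb R^k$ to the normalized component of $K_z$ orthogonal to $VU$. In stage (b), extend $U$ isometrically in any way. By induction, after $i$ queries $V$ lies in the sum of $\mathcal R_i$ and the span of the first $i$ unit rows. The next unit row is thus orthogonal to $V$, as stage (a) requires. At the end, (16) shows that one of the two signs on $V^\perp$ gives (13). ∎

**Remark 3.1.** Suppose a value method attains relative error $\epsilon$ with probability $2/3$ on all games of condition number at most $\Lambda_h$, from every doubly stabilizing start within $\delta$ of $K^*$. Then
$$k\ge\frac h{24}\ln\frac1{3\epsilon},$$
however small $\delta$ is. For scalar coupling, the same condition number and small $\delta$, (6) gives $k=O(\log\log(1/\epsilon))$. Taking $h=36k$, which lets the conditioning grow, shows that in dimension $7k+4$ no deterministic value method can guarantee a sixfold error reduction in $k$ evaluations.

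**Remark 3.2.** Admissibility cannot be dropped for this family. The dual gain in (10) is the same for all its games. The eigenvalues of $A_2-BL^*$ are $1+r(-4\pm\sqrt{48})$ and $1-h$, so $L^*$ is regular but not admissible. By Lemma 2.1, one off-policy evaluation at $L^*$ would return $P^*$.

## IV. Black-Box Acceleration: A Weak Coupling Case Study

We now allow all gains and restrict the answers to $T(K)$. The games in this section have an absolute bound on their condition number, and their coupling consists of one small entry of $G$.

Let $\gamma\in(0,\frac12]$, $\theta\in(0,1]$, $k\ge1$ and $d=4k+2$. On the row space $\mathbb R^d\oplus\mathbb R^{k+1}$, put $S=S_d\oplus0$ and $c=1\oplus0$. Take $\Gamma=0$, $R=1$ and
$$A_1=\begin{bmatrix}0&0&0\\1&-1&\theta c\\0&0&S-2I\end{bmatrix},\quad G=\begin{bmatrix}0&0&0\\\gamma&0&0\\0&0&0\end{bmatrix},\quad Q=\begin{bmatrix}1-\frac\gamma2&-1&0\\-1&2&0\\0&0&I\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\0\end{bmatrix}. \tag{17}$$
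The dimension is $n=5k+5$, and the initial gain is $K^0=B^T$.

**Lemma 4.1.** In the game (17), a gain $K=[\kappa,0,K_z]$ is regular if and only if $\kappa\notin\{0,-1,-2\}$. In that case $T(K)=[\kappa^+,0,K_z^+]$, where $\sigma=\gamma/(1+\kappa)$ and
$$\kappa^+=\frac{\kappa^2+1+\sigma-\gamma/2}{2\kappa},$$
$$K_z^+=\big[(\kappa-\kappa^+)K_z+(\theta c-\sigma K_z)(3I-S)^{-1}\big]\big((\kappa+2)I-S\big)^{-1}. \tag{18}$$
The game satisfies (A1) and (A2), its condition number is at most an absolute constant $\Lambda_0$, and
$$K^*=\big[1,\;0,\;\theta c\big((3I-S)^2+\tfrac\gamma2I\big)^{-1}\big],\qquad0<\|K^0-K^*\|\le\theta/4. \tag{19}$$

The proof is given in Appendix A.

**Theorem 4.1.** The game (17) has the following properties:

1) All iterates of plain policy iteration from $K^0$ are doubly stabilizing, and $\|K^j-K^*\|\le(\gamma/8)^j\|K^0-K^*\|$ for all $j$.

2) Every span method with budget $k$ satisfies
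$$\|\hat K-K^*\|\ge\tfrac19(\gamma/500)^k\,\|K^0-K^*\|, \tag{20}$$
even if its coefficients are chosen with full knowledge of the game.

3) For every deterministic gain method with budget $k$, there is an orthogonal $U$ with $UB=B$ such that (20) holds for the game with $(A,G,Q)$ replaced by $(U^TAU,U^TGU,U^TQU)$. Here the method is not given the three rotated matrices.

The proof is given in Appendix B.

**Remark 4.1.** Fix $\Lambda\ge\Lambda_0$ and $\gamma\le1/(8\Lambda^8)$. Consider all games, in all dimensions, that satisfy (A1) and (A2), have $M=M^T$ and condition number at most $\Lambda$, and obey $\|G-\alpha I\|\le\gamma$ for some $\alpha$. Let the initial error be at most $\delta$, for any fixed $\delta\in(0,\gamma]$. By (5) and Theorem 4.1, the best worst-case relative error of a span method or deterministic gain method after $k$ queries lies between
$$\tfrac19(\gamma/500)^k\quad\text{and}\quad(8\Lambda^8\gamma)^k.$$
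For sufficiently small $\gamma$ and $\epsilon\le\gamma$, the optimal number of queries is therefore $\Theta\big(\log(1/\epsilon)/\log(1/\gamma)\big)$. Plain policy iteration attains it.

## V. Numerical Examples

The following values come from the proved bounds; no simulation is involved.

*Example I.* Take $h=3600$, $k=100$ and $n=704$ in Theorem 3.1. After 100 evaluations, every deterministic value method retains more than 17% of the initial error on some game of the family, however small that error is. For scalar coupling with the same condition number and a sufficiently small initial error, (6) gives relative error at most $2^{-63}$ after six evaluations.

*Example II.* Take $\gamma=10^{-6}$, $k=6$ and $n=35$ in Theorem 4.1. Nine plain steps give relative error below $10^{-60}$. No span method reaches $10^{-54}$ in six queries.

## VI. Conclusion

Policy iteration converges quadratically under scalar coupling because the equilibrium gain coincides with its dual. With nonscalar $G$, the dual gain can be inadmissible, or can lie outside the span of the improved gains. In the two corresponding query models, no superlinear rate holds uniformly in the dimension. In the second model, the iteration of [1] is already optimal under weak coupling, up to a constant factor per step.

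The bounds do not exclude superlinear convergence in a fixed dimension. They also leave several routes available: identification as in [1, Sec. III], full value matrices at inadmissible gains, and evaluations with different gains on the two sides of (2), as in Newton's method. Whether Theorem 3.1 holds for randomized methods with $n=O(k)$ remains open.

## References

[1] Z. Xu, J. Chen, B.-C. Wang, and T. Shen, "Data-driven mean field equilibrium computation in large-population LQG games," arXiv:2502.19993, 2025.

[2] M. Huang, P. E. Caines, and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized ε-Nash equilibria," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[3] M. Huang and M. Zhou, "Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach," *IEEE Trans. Autom. Control*, vol. 65, no. 4, 2020.

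[4] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, no. 1, 1968.

[5] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, no. 10, 2012.

[6] Z. Xu, T. Shen, and M. Huang, "Model-free policy iteration approach to NCE-based strategy design for linear quadratic Gaussian games," *Automatica*, vol. 155, 111162, 2023.

[7] J. Zhu and S. Gao, "Data-driven network LQG mean field games with heterogeneous populations via integral reinforcement learning," arXiv:2602.14339, 2026.

[8] S. Cacace, F. Camilli, and A. Goffi, "A policy iteration method for mean field games," arXiv:2007.04818, 2020.

[9] F. Camilli and Q. Tang, "Rates of convergence for the policy iteration method for mean field games systems," arXiv:2108.00755, 2021.

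[10] K. Handwerker, F. Thömmes, L. Günther, B. Varga, and S. Hohmann, "Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2608.17940, 2026.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *J. ACM*, vol. 71, no. 4, 2024.

[13] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[14] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

## Appendix

### A. Proof of Lemma 4.1

For $K=[\kappa,0,K_z]$, both $A_1-BK$ and $A_2-BK$ have eigenvalues $-\kappa$, $-1$ and $-2$. This gives the regularity criterion.

Since $(A_1-BK)^T$ is block lower triangular, the first two rows of (2) form a closed, uniquely solvable system. Substitute
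$$\begin{bmatrix}\kappa^+&0&x_1\\\sigma&1&x_2\end{bmatrix}$$
for the first two rows of $P(K)$. The equations in positions $(1,2)$ and $(2,2)$ hold identically. The others are
$$
\begin{aligned}
&-2\kappa\kappa^++\sigma+\kappa^2+1-\tfrac\gamma2=0, &&\gamma-(1+\kappa)\sigma=0,\\
&(\kappa-\kappa^+)K_z+x_2+x_1\big(S-(\kappa+2)I\big)=0,\quad &&\theta c-\sigma K_z+x_2(S-3I)=0.
\end{aligned}
$$
These give the stated formulas, with $K_z^+=x_1$. For $\kappa=1$ they reduce to $\sigma=\gamma/2$, $\kappa^+=1$ and
$$K_z^+=\big(\theta c-\tfrac\gamma2K_z\big)(3I-S)^{-2}. \tag{21}$$
Hence the gain in (19) is a fixed point of $T$. At a fixed point, (2) reduces to (1).

The dual gain of this solution has first two entries $[1,\gamma/2]$. With $\omega=\sqrt{\gamma/2}$, the eigenvalues of $A_1-BL^*$ are therefore $-1\pm\mathrm i\omega$ and $-2$. Since $A_2-BK^*$ is Hurwitz, Lemma 2.1 gives (A2). Condition (A1) holds because $K^0$ is stabilizing and $Q>0$. The distance bound follows from $\|((3\pm\mathrm i\omega)I-S)^{-1}\|\le1/2$.

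At $K^*$, the diagonal blocks of the two closed-loop matrices are $\begin{bmatrix}-1&0\\a&-1\end{bmatrix}$, with $a\in\{1,1+\gamma\}$, and $S-2I$. The off-diagonal blocks have norm at most $5/4$. Thus (3) bounds $\mathcal L_{K^*}^{-1}$ by an absolute constant, and (2) then bounds $P^*$. ∎

### B. Proof of Theorem 4.1

Property 1) follows from (21) and $\|(3I-S)^{-2}\|\le1/4$, because every iterate has the form $[1,0,K_z]$.

For property 2), let $\kappa_i$ be the first entry of the $i$-th query, or $\kappa_i=1$ if that query is not regular. Define
$$\Pi_i=\prod_{j\le i}\Big(1-\frac\zeta3\Big)\Big(1-\frac\zeta{\kappa_j+2}\Big),\qquad\mathcal R_i=\{p/\Pi_i:\ p\text{ real},\ \deg p<2i\},$$
with $\mathcal R_0=\{0\}$. These spaces increase with $i$. By (18), a regular $i$-th query $[\kappa_i,0,\varphi\oplus x]$ with $\varphi\in\mathcal R_{i-1}$ has an answer $[\kappa^+,0,\varphi'\oplus x']$, where $\varphi'\in\mathcal R_i$ and $x'$ is a multiple of $x$. By induction, the output of a span method has the form
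$$\hat K=[\kappa,0,\varphi\oplus x],\qquad\varphi\in\mathcal R_k. \tag{22}$$

We show that (22) implies (20). Put $w=1/(3+\mathrm i\omega)$. By (19), $K_z^*=\varphi^*\oplus0$, where $(1-\bar w\zeta)\varphi^*=\theta|w|^2\tau_w$. Consequently,
$$(1-\bar w\zeta)(\varphi^*-\varphi)=\theta|w|^2(\tau_w-p/\Pi_k)$$
for a complex polynomial $p$ of degree at most $2k$. Since $|w|\le1/3$, multiplication by $1-\bar w\zeta$ changes norms by a factor between $2/3$ and $4/3$. Lemma 3.1 with $\ell=2k$ now gives
$$\frac{\|\hat K-K^*\|}{\|K^0-K^*\|}\ge\frac{\|\varphi^*-\varphi\|}{\|\varphi^*\|}\ge\frac{|w|}{2\sqrt2}\prod_{j=1}^{2k}\frac{|w-w_j|}{1+|w_j|}. \tag{23}$$
Here every $w_j$ is real, so $|w-w_j|\ge|\operatorname{Im}w|$. It follows that
$$1+|w_j|\le1+|w|+|w-w_j|\le\frac{1+2|w|}{|\operatorname{Im}w|}\,|w-w_j|.$$
We have $|w|^2\ge4/37$ and $|\operatorname{Im}w|=\omega|w|^2$. Each factor of the product in (23) is thus at least $12\omega/185$, whose square exceeds $\gamma/500$. Also $|w|/(2\sqrt2)\ge1/\sqrt{74}>1/9$. This proves (20).

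For property 3), the rotated game has improvement map $K\mapsto T(KU^T)U$, equilibrium gain $K^*U$, and the same initial gain $K^0=K^0U$. We define $U$ gradually on a subspace $V$ of rows, starting with the identity on $\operatorname{span}\{B^T\}$.

If the $i$-th query $K$ is not in $VU$, let $U$ map the $i$-th unit row of the summand $\mathbb R^{k+1}$ to the normalized component of $K$ orthogonal to $VU$, and add that unit row to $V$. Now $KU^T\in V$ is determined. If it is regular, add $T(KU^T)$ to $V$ and extend $U$ isometrically. This fixes the answer.

By (18) and induction, after $i$ queries every row in $V$ has the form $[\kappa,0,\varphi\oplus x]$, with $\varphi\in\mathcal R_i$ and $x$ supported on the first $i$ coordinates. The next unit row is therefore orthogonal to $V$, and the construction can continue. Treat the output in the same way, using the last unit row, and extend $U$ to an orthogonal matrix. All answers are correct for this $U$, and $\hat KU^T$ has the form (22). Since $\|\hat K-K^*U\|=\|\hat KU^T-K^*\|$, inequality (20) follows. ∎
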